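\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\bff}{\mathbf f}
\newcommand{\bfg}{\mathbf g}

\begin{document}

\title{Low-rank DMD Converges in Norm if and only if\\ the Dynamics is Structurally Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closed-form solution of H\'eas and Herzet turns data on a nonlinear system into an optimal linear model of rank $k$. We determine the behaviour of these models as $k\to\infty$ for every smooth diffeomorphism of a closed manifold. The data are time-delayed kernel covariances, and the models are written in balanced coordinates. For the Mat\'ern kernel of order $s$, their asymptotic error in operator norm is $\Theta^{-s/2}$ up to a factor $O(s)$, where $\Theta$ is given explicitly by the derivative of the map. With suitable smooth kernels and a long enough sampling period, the models converge in norm if and only if the diffeomorphism is structurally stable. In that case their nonzero eigenvalues converge to the Ruelle--Pollicott resonances without spectral pollution, also when the covariances are estimated from trajectories.
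\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be Hilbert--Schmidt operators from a Hilbert space $\cU$ to a Hilbert space $\cV$, which hold the observations of a dynamical system before and after one time step. Low-rank dynamic mode decomposition (DMD) replaces the system by a linear map
\begin{equation}\label{eq:prob}
M_k^\star\in\argmin_{\operatorname{rank}(M)\le k}\|Y-MX\|_{\mathcal{HS}} .
\end{equation}
H\'eas and Herzet gave a closed form for $M_k^\star$, first for matrices \cite{HH16} and then in Hilbert spaces \cite{HH18}, with kernel-based and continuous DMD in view \cite{HHC}. Carere and Lie \cite{CL} clarified when it defines a bounded operator. These results settle the problem for each $k$. They leave open the question on which the use of the models depends: for which nonlinear systems do the $M_k^\star$ converge, as $k$ grows, in a sense that controls their spectra?

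Strong convergence of DMD holds in great generality \cite{KM}, but it allows spurious eigenvalues, which must then be detected by residuals \cite{CT,Herwig}. Convergence in norm excludes them. It has been obtained under compactness assumptions on the underlying operator \cite{Kostic,RK}, which are very restrictive for deterministic maps \cite{Gonzalez}. For particular chaotic systems, truncations are known to converge to the Ruelle--Pollicott resonances. This holds for extended DMD of analytic expanding circle maps \cite{SBJ,Wormell}, and for smooth frequency cut-offs of the exact transfer operator of an Anosov map \cite[Theorem 5]{FRS}. All of these are sufficient conditions.

In this work we give a necessary and sufficient condition, for data made of time-delayed kernel covariances. We compute the asymptotic error of $M_k^\star$ for an arbitrary smooth diffeomorphism, with no hyperbolicity assumption. We deduce that convergence in norm is equivalent to structural stability. Thus the systems that this method reduces with vanishing error form a classical class, which contains the Anosov and Morse--Smale maps as well as maps with horseshoes or several strange attractors. Read in the other direction, the result characterizes structural stability by the Hankel operator of the correlation functions.

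Several ideas are borrowed. Hankel data and balanced coordinates come from realization theory \cite{JP,Moore,Young}; see \cite{Tu} for the link with DMD and \cite{BH} for a kernel version. The splitting of covectors into incoming and outgoing cones comes from the theory of anisotropic spaces \cite{BT,BKL,FRS}, which is extended to Axiom A flows with strong transversality in \cite{Meddane}. There the space is built by hand from the hyperbolic structure. Here the singular value decomposition (SVD) in the closed-form solution builds it from the data.

\section{Problem Statement and Solution}

We fix the notations, specify $X$ and $Y$, and then state three theorems.

\subsection{Notations}

Hilbert spaces are complex, and inner products are linear in the second argument. The essential norm $\|T\|_e$ is the distance from $T$ to the compact operators. The essential spectral radius of $T$ is $\lim_n\|T^n\|_e^{1/n}$.

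Let $\cM$ be a closed Riemannian manifold of dimension $d$ and volume $1$, with Laplacian $\Delta$. We write $(\cdot,\cdot)$ for the inner product of $L^2=L^2(\cM)$. Let $F$ be a $C^\infty$ diffeomorphism of $\cM$. It is \emph{structurally stable} if every diffeomorphism that is $C^1$-close to $F$ is topologically conjugate to $F$. Put
\[
Ug=g\circ F,\qquad L=U^*,\qquad J_n=|\det DF^n|,\qquad \bar J=\max_\cM\max(J_1,1/J_1).
\]
On $L^2$, the operators $U$ and $L$ have norm $\Gamma=\max J_1^{-1/2}\ge1$. The orbit of a covector $\xi\in T_x^*\cM$ is $\xi_n=\xi\circ(DF^n(x))^{-1}$, $n\in\mathbb Z$. Our results are governed by the number
\begin{equation}\label{eq:Theta}
\Theta=\Theta(F)=\min_{|\xi|=1}\ \max(1,|\xi_{1}|)\,\max(1,|\xi_{-1}|)\ \ge 1 .
\end{equation}

Let $\cH$ be the reproducing kernel Hilbert space with norm $\|f\|_\cH^2=(f,\omega(1-\Delta)f)$. Let $\kappa$ be its kernel and $\kappa_x=\kappa(\cdot,x)$. We use two families:
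\begin{itemize}
\item the \emph{Mat\'ern kernel} of order $s>d/2$, for which $\omega(t)=t^s$ and $\cH$ is the Sobolev space $H^s$;
\item the \emph{smooth kernels}, for which $\omega(t)=\sum_{l\ge d}c_lt^l$ is entire and all $c_l$ are positive.
\end{itemize}
The operator $K=\omega(1-\Delta)^{-1}$ satisfies $\langle Kf,g\rangle_\cH=(f,g)$.

\subsection{Optimization Problem}

The data are the covariances between an initial condition, distributed according to the volume, and its iterates:
\[
C_n=\int_\cM\kappa_{F^n(x)}\langle\kappa_x,\cdot\rangle_\cH\,dx=KL^n .
\]
Their Hilbert--Schmidt norms on $\cH$ are at most $\max_x\kappa(x,x)$. Fix a discount factor $0<\gamma<1/\Gamma$. If $F$ preserves the volume, any $\gamma\in(0,1)$ is allowed. On $\cU=\cV=\ell^2(\mathbb N;\cH)$ we define the Hilbert--Schmidt operators
\begin{equation}\label{eq:data}
X=\big[\gamma^{i+j}C_{i+j}\big]_{i,j\ge0},\qquad Y=\big[\gamma^{i+j}C_{i+j+1}\big]_{i,j\ge0}.
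\end{equation}
The scaled shift $A(f_0,f_1,\dots)=\gamma^{-1}(f_1,f_2,\dots)$ satisfies
\begin{equation}\label{eq:shift}
Y=AX=XA^*,\qquad AY=YA^* .
\end{equation}
Since $C_1$ is injective, $Y$ has infinite rank. Let $Y=\sum_{i\ge1}\sigma_i\varphi_i\langle\psi_i,\cdot\rangle$ be any SVD, with $\sigma_1\ge\sigma_2\ge\dots>0$. Let $P_k$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_k$. As $\ker X\subset\ker Y$, the solution of \cite{HH18} reads
\[
M_k^\star=P_k\,Y X^\dagger .
\]
It is bounded here, because $YX^\dagger$ extends to $A$ composed with the projection onto the closed range of $X$. It solves \eqref{eq:prob} because $M_k^\star X=P_kY$.

The $\varphi_j$ lie in the range of $X$, so $M_k^\star$ acts as $P_kA$ on the range of $P_k$. In the balanced basis $(\sigma_j^{1/2}\varphi_j)_{j\le k}$, its matrix is the $k\times k$ corner $B_k$ of the infinite matrix
\begin{equation}\label{eq:B}
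B_{ij}=\frac{\langle\varphi_i,AY\psi_j\rangle}{\sqrt{\sigma_i\sigma_j}}
=\sqrt{\frac{\sigma_j}{\sigma_i}}\,\langle\varphi_i,A\varphi_j\rangle
=\sqrt{\frac{\sigma_i}{\sigma_j}}\,\langle\psi_i,A^*\psi_j\rangle .
\end{equation}
We extend $B_k$ by zeros. Lemma~\ref{lem:heinz} below gives $\|B\|\le1/\gamma$ on $\ell^2$, so the reduced models $B_k$ always converge strongly to $B$. Another choice of SVD conjugates $B$ by a unitary operator.

Let $E_k$ be the projection of $\ell^2$ onto the coordinates $i>k$, and put $\rho=\|B\|_e$. Since $B_k$ has finite rank and $B-B_k=E_kB+(I-E_k)BE_k$,
\[
\rho\le\inf_k\|B-B_k\|\le\limsup_{k\to\infty}\|B-B_k\|\le2\rho .
\]
We call $\rho$ the \emph{asymptotic error}. For the Mat\'ern kernel of order $s$ we denote it by $\rho_s$, and we denote the essential spectral radius of $B$ by $r_s\le\rho_s$. We say that \emph{DMD converges in norm for $F$} if there are numbers $\varepsilon_l>0$ such that $\|B-B_k\|\to0$ for every smooth kernel with $c_l\le\varepsilon_l$ for all $l$.

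\subsection{Asymptotic Error and Structural Stability}

The proofs are given in Sections~\ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}.

\begin{theorem}\label{th:1}
Let $F$ be any smooth diffeomorphism. There is a constant $C=C(F,\gamma)$ such that, for all $s>d/2$,
\[
(18\bar J)^{-1/2}\;\Theta^{-s/2}\ \le\ \rho_s\ \le\ C\,s\,\Theta^{-s/2}.
\]
Moreover, DMD converges in norm for $F$ if and only if $\Theta(F)>1$.
\end{theorem}

Sampling with period $\tau$ means replacing $F$ by $F^\tau$, with any discount factor allowed for $F^\tau$.

\begin{theorem}\label{th:2}
The following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is structurally stable.
\item[(ii)] DMD converges in norm for $F^\tau$ for all large $\tau$.
\item[(iii)] DMD converges in norm for $F^\tau$ for some $\tau\ge1$.
\item[(iv)] For some $\tau\ge1$, $r_s(F^\tau)\to0$ as $s\to\infty$.
\end{enumerate}
If $F$ is not structurally stable, then $r_s(F)\ge\gamma^{1/2}\bar J^{-3/4}$ for every $s>d/2$.
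\end{theorem}

The radius $r_s$ is invariant under similarity. So the failure for unstable systems cannot be repaired by passing to an equivalent norm.

The third theorem gives the spectral meaning of $\rho$, and allows errors in the data. Let $X_\nu,Y_\nu$, $\nu\ge1$, be built as in \eqref{eq:data} from other bounded sequences of Hilbert--Schmidt operators. We call these data and ranks $k_\nu$ \emph{admissible} if there are thresholds $\eta_\nu>0$ with
\[
\eta_\nu\to0,\qquad \|X_\nu-X\|=o(\eta_\nu),\qquad \sigma_{k_\nu}(Y_\nu)\ge\eta_\nu\ge\sigma_{k_\nu+1}(Y_\nu).
\]
Let $M_\nu$ be the closed-form solution of rank $k_\nu$ for $X_\nu,Y_\nu$.

\begin{theorem}\label{th:3}
Assume $\Theta(F)>1$.
\begin{enumerate}
\item[(a)] For smooth $f,g$, the series $G(z;f,g)=\sum_{n\ge1}z^{-n}(g\circ F^n,f)$ extends meromorphically to $\mathbb C\setminus\{0\}$. At each pole, its residue is a sesquilinear form of finite rank. The poles are the Ruelle--Pollicott resonances, and these ranks are their multiplicities.
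\item[(b)] Take any of the above kernels, and any $r>\rho$ that is not the modulus of a resonance. There is $\delta>0$ with the following property. For admissible data and ranks and for large $\nu$, the eigenvalues of $M_\nu$ in $\{|z|>r\}$ can be matched one to one with the resonances in this region, both counted with multiplicity, with errors $O(\eta_\nu^\delta)$.
\end{enumerate}
For the smooth kernels provided by Theorem~\ref{th:1} we have $\rho=0$, so (b) covers the whole nonzero spectrum.
\end{theorem}

\begin{remark}[Scope]
The bounds $\varepsilon_l$ depend on $F$. The negative statements concern norm convergence and the essential spectrum of the limit model. We do not claim that exact data produce spurious eigenvalues for every unstable system. We do not treat data sampled from a singular measure.
\end{remark}

\section{DMD Particularizations}

In this section $\Theta(F)>1$.

\subsection{Continuous DMD}

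The exact data are admissible with $k_\nu=\nu$ and $\eta_\nu=\sigma_\nu\le\nu^{-1/2}\|Y\|_{\mathcal{HS}}$. Outside the disc of radius $\rho$, the eigenvalues of $M_k^\star$ therefore converge to the resonances at a polynomial rate in $k$. This needs neither regularization nor a gap between singular values.

\subsection{Kernel-Based DMD from Trajectories}

Draw independent points $x_0^1,\dots,x_0^N$ from the volume. Observe $x_n^l=F^n(x_0^l)$ for $n\le T$, where $T\ge\log N/|\log\gamma|$. In \eqref{eq:data}, replace $C_n$ by $\frac1N\sum_l\kappa_{x_n^l}\langle\kappa_{x_0^l},\cdot\rangle_\cH$ for $n\le T$ and by $0$ for $n>T$.

The truncation changes $X$ by $O(\sqrt{\log N}/N)$. Hoeffding's inequality in Hilbert space \cite{Pinelis} and the Borel--Cantelli lemma then give $\|X_N-X\|=O(\sqrt{\log N/N})$ almost surely. It is thus admissible to keep the singular values above $\eta_N=N^{-1/3}$, and the eigenvalues converge almost surely at a polynomial rate in $N$.

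The computation is finite. Let $v_{j,l}\in\cU$ have the entry $\kappa_{x_0^l}$ in position $j$ and zeros elsewhere, and let $u_{j,l}=(\gamma^{i+j}\kappa_{x^l_{i+j+1}})_{0\le i<T-j}$, extended by zeros. Then
\[
Y_N=\frac1N\sum_{l=1}^N\sum_{j<T}u_{j,l}\langle v_{j,l},\cdot\rangle,\qquad Au_{j,l}=\gamma^{-1}u_{j+1,l}.
\]
So $B_k$ is obtained from two Gram matrices of size $NT$, whose entries are sums of kernel values.

\subsection{Sub-Optimal and Undelayed DMD}

The next example shows that both the optimality of $M_k^\star$ and the delays are needed. It also shows that spurious eigenvalues do occur inside the disc of radius $\rho_s$.

Let $q\ge3$ be an integer, and let $F$ be the automorphism of $\mathbb R^2/\mathbb Z^2$ that acts on covectors by $(a,b)\mapsto(b,qb-a)$. Since $\xi_1+\xi_{-1}=q\xi$, we have $\Theta\ge q-1$, and so $\rho_s\le Cs(q-1)^{-s/2}$. As for every hyperbolic toral automorphism, the only resonance is $1$.

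\begin{proposition}
Take the Mat\'ern kernel of any order $s>1$. Each of the following happens for infinitely many $k$, for some choice of singular vectors in the multiple singular values.
\begin{enumerate}
\item[(a)] The usual truncated DMD, which compresses $YX^\dagger$ to the first $k$ left singular vectors of $X$, has an eigenvalue in $[8^{-1/2},1/2]$.
\item[(b)] The optimal solution for the undelayed data $K,KL:L^2\to\cH$ has the eigenvalue $1/2$.
\item[(c)] $M_k^\star$ has a negative eigenvalue of modulus at least $\frac12(1+q^2)^{-s/4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $e_\xi$, $\xi\in\mathbb Z^2$, be the Fourier basis, so that $Le_\xi=e_{\xi_1}$. The vectors $u_\xi=(\gamma^iKe_{\xi_i})_{i\ge0}$ are mutually orthogonal, and so are the vectors $v_\xi=(\gamma^jKe_{\xi_{-j}})_{j\ge0}$. We have $X=\sum_\xi u_\xi\langle v_\xi,\cdot\rangle$ and $Au_\xi=u_{\xi_1}$.

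Take $\xi=(0,m)$ with any integer $m\ge1$. Then $|\xi_n|=|\xi_{-1-n}|$, $|\xi_1|^2=(1+q^2)|\xi_0|^2$, and $|\xi_{n+1}|\ge2|\xi_n|$ for $n\ge0$. Put $a_n=(1+4\pi^2|\xi_n|^2)^{-s}$ and $g_n=\sum_{i\ge0}\gamma^{2i}a_{n+i}$. Since $a_{-1}=a_0$ and $a_{n+1}\le\frac25a_n$ for $n\ge0$,
\[
g_0\le g_{-1}\le2g_0,\qquad g_0\le\tfrac53a_0,\qquad(1+q^2)^{-s}a_0\le g_1\le\tfrac25g_0 .
\]
The unit vector $o_n=g_n^{-1/2}u_{\xi_n}$ satisfies $Ao_n=(g_{n+1}/g_n)^{1/2}o_{n+1}$. It is a left singular vector of $X$ with value $(g_ng_{-1-n})^{1/2}$, and of $Y$ with value $(g_ng_{-n})^{1/2}$.

For (a), keep $(o_{-1}+o_0)/\sqrt2$ and discard $(o_{-1}-o_0)/\sqrt2$. Along this orbit the compression is triangular, with a diagonal entry $\frac12(g_0/g_{-1})^{1/2}$. For (b), do the same with $Ke_\xi$ in place of $u_\xi$ and $a_n$ in place of $g_n$. For (c), keep $(o_{-1}+o_1)/\sqrt2$ and discard $(o_{-1}-o_1)/\sqrt2$. Then $o_0$ is kept too, since $g_0^2>g_1g_{-1}$. The compression is block triangular, with a $2\times2$ block whose eigenvalues are $\pm(g_1/(4g_{-1}))^{1/4}$.
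\end{proof}

\section{Proof of Theorem~\ref{th:1}}\label{sec:p1}

We use the following standard facts on classical pseudodifferential operators (PDOs); see \cite[Chapter 18]{Hormander} and \cite[Chapter 14]{Zworski}. ``Symbol'' means homogeneous principal symbol.

\begin{enumerate}
\item[(F1)] Let $V$ be the unitary operator $Vf=(J_1^{-1/2}f)\circ F^{-1}$ on $L^2$. If $S$ is a PDO with symbol $a(\xi)$, then $VSV^{-1}$ is a PDO with symbol $a(\xi_{-1})$. Its microsupport is the image of that of $S$ under $\xi\mapsto\xi_1$. A product of PDOs with disjoint microsupports is smoothing.
\item[(F2)] The essential norm on $L^2$ of a PDO of order $0$ is the maximum modulus of its symbol.
\item[(F3)] For every $R>0$, the operator $(1-\Delta)^{1/2}$ has at most $CR^d$ eigenvalues in $[0,R]$.
\item[(F4)] Let $\Omega$ be open and relatively compact in $T^*\cM\setminus0$. For small $h>0$ there are spaces $W_h\subset C^\infty(\cM)$ of dimension at least $\frac12(2\pi h)^{-d}\operatorname{vol}(\Omega)$ with the following property. If $S$ is a symmetric PDO of order $\mu$ whose symbol is at most $a>0$ on $\Omega$, then $(u,Su)\le(a+o(1))h^{-\mu}$ as $h\to0$, uniformly over $L^2$-unit vectors $u\in W_h$.
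\end{enumerate}
For (F4), take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on most of $\Omega$. Let $W_h$ be spanned by the eigenvectors, with eigenvalue above $1/2$, of a self-adjoint semiclassical quantization of $\chi$. The two assertions are then Weyl's law and G\aa rding's inequality.

\subsection{The Limit Model}

For a bounded operator $Z:\cU\to\cV$, let $[Z]$ be the matrix with entries $\langle\varphi_i,Z\psi_j\rangle/\sqrt{\sigma_i\sigma_j}$. Thus $B=[AY]$. The first lemma is a form of the Heinz inequality \cite{Heinz}.

\begin{lemma}\label{lem:heinz}
If $Z=YT=T'Y$ with $T,T'$ bounded, then $\|[Z]\|^2\le\|T\|\,\|T'\|$ and $\|[Z]\|_e^2\le\|T\|_e\|T'\|_e$.
\end{lemma}

\begin{proof}
Restrict the indices to a finite set. Let $z$ be the corresponding block of $[Z]$, and put $\Sigma=\operatorname{diag}(\sigma_i)$, $t=(\langle\psi_i,T\psi_j\rangle)$ and $t'=(\langle\varphi_i,T'\varphi_j\rangle)$. Then $z=\Sigma^{1/2}t\Sigma^{-1/2}=\Sigma^{-1/2}t'\Sigma^{1/2}$. Hence $z^*z$ is similar to $t^*t'$, and $\|z\|^2\le\|t\|\,\|t'\|$. This gives the first bound.

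For the second, use only indices larger than $l$ and let $l\to\infty$. The corresponding compressions of a compact operator tend to $0$ in norm, and $[Z]-E_l[Z]E_l$ has finite rank.
\end{proof}

By \eqref{eq:shift} we get $\|B\|\le1/\gamma$. Define injective operators on $\ell^2$ by $\Phi a=\sum\sigma_i^{1/2}a_i\varphi_i$ and $\Psi a=\sum\sigma_i^{1/2}a_i\psi_i$, so that $Y=\Phi\Psi^*$. By \eqref{eq:shift}, $A$ preserves the closed range of $Y$. Hence $A\Phi=\Phi B$, and
\begin{equation}\label{eq:real}
A^nY=\Phi B^n\Psi^*,\qquad n\ge0 .
\end{equation}

\begin{lemma}\label{lem:cont}
Let $Y_\nu$ be compact operators with singular triples $(\sigma_i^\nu,\varphi_i^\nu,\psi_i^\nu)$, and let $Y_\nu\to Y$ in norm. Along a subsequence, each triple converges in norm, and the limits form an SVD of $Y$. In particular, the entries \eqref{eq:B} converge.
\end{lemma}

\begin{proof}
We have $\sigma_i^\nu\to\sigma_i>0$. By a diagonal argument, we may assume that each $\psi_i^\nu$ converges weakly. Since $Y$ is compact, $\varphi_i^\nu=Y_\nu\psi_i^\nu/\sigma_i^\nu$ converges in norm. Then so does $\psi_i^\nu=Y_\nu^*\varphi_i^\nu/\sigma_i^\nu$. The limits are orthonormal singular vectors for the full list $(\sigma_i)$.
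\end{proof}

\subsection{Upper Bound on the Error}

The idea is to absorb the time step in $AY$ on the right for covectors that were larger in the past, and on the left for covectors that will be larger in the future.

\begin{lemma}\label{lem:split}
Let $\alpha,\beta>1$ satisfy $\alpha\beta<\Theta$. In each of the following cases, $AY=YT+T'Y$ with bounded operators $T,T'$.
\begin{enumerate}
\item[(a)] The kernel is Mat\'ern, with $\alpha^s\ge2\Gamma$ and $\beta^s\ge2\Gamma$. Then $\|T\|_e\le2\Gamma\alpha^{-s}$ and $\|T'\|_e\le2\Gamma\beta^{-s}$.
\item[(b)] The kernel is smooth, with $c_l\le\varepsilon_l$ for certain $\varepsilon_l=\varepsilon_l(F,\alpha,\beta)>0$. Then $T$ and $T'$ are compact.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Cut-offs.} By \eqref{eq:Theta}, the open cones
\[
\mathcal O_-=\{|\xi_{-1}|>\alpha|\xi|\},\qquad\mathcal O_+=\{|\xi_1|>\beta|\xi|\}
\]
cover $T^*\cM\setminus0$. Quantize a partition of unity subordinate to this cover. We obtain a PDO $\Xi$ of order $0$, with symbol $\chi\in[0,1]$, such that $\Xi$ and $I-\Xi$ have microsupports in $\mathcal O_-$ and $\mathcal O_+$ respectively. Put $\Xi'=I-\Xi^*$, so that
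\begin{equation}\label{eq:unity}
(g,f)=(g,\Xi f)+(\Xi'g,f).
\end{equation}
The image of $\mathcal O_+$ under $\xi\mapsto\xi_1$ is $\{|\xi|>\beta|\xi_{-1}|\}$, which is disjoint from $\mathcal O_-$. By (F1), the operators $R=\Xi L(I-\Xi)$ and $R^*=\Xi'U(I-\Xi')$ are smoothing.

\emph{One step.} By (F1), $(1-\Delta)^{s/2}\,\Xi L\,(1-\Delta)^{-s/2}V^{-1}$ is a PDO of order $0$ with symbol $\chi\,(J_1\circ F^{-1})^{-1/2}(|\xi|/|\xi_{-1}|)^s$. The same computation applies to $\Xi'U$, with $V$ in place of $V^{-1}$. By (F2), for every $s>0$,
\begin{equation}\label{eq:onestep}
\|\Xi L\|_e\le\Gamma\alpha^{-s},\qquad\|\Xi'U\|_e\le\Gamma\beta^{-s}\qquad\text{on }H^s .
\end{equation}
We will also use Ehrling's lemma: if $S$ acts on a Hilbert space that is continuously embedded in $L^2$, and $\theta>\|S\|_e$, then $\|Sf\|\le\theta\|f\|+C\|f\|_{L^2}$.

In case (b), this gives constants $K_l\ge1$ such that
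\[
\|\Xi Lf\|_{H^l}\le2\Gamma\alpha^{-l}\|f\|_{H^l}+K_l\|f\|_{L^2},\qquad\|Rf\|_{H^l}\le K_l\|f\|_{L^2},
\]
and likewise for $\Xi'U$ and $R^*$, with $\beta$ in place of $\alpha$. Take $\varepsilon_l=1/(l!\,K_l^2)$. Since $\|f\|_\cH^2=\sum_lc_l\|f\|_{H^l}^2$, the operator $R$ is bounded from $L^2$ to $\cH$, and
\[
\|\Xi Lf\|_\cH^2\le8\Gamma^2\sum_lc_l\alpha^{-2l}\|f\|_{H^l}^2+C\|f\|_{L^2}^2 .
\]
A weakly null sequence in $\cH$ tends to $0$ in each $H^l$, so the right side tends to $0$ along it. Thus $\Xi L$ is compact on $\cH$. The same conclusions hold for $R^*$ and $\Xi'U$.

\emph{Many steps.} In both cases, the essential norm $\theta$ of $\Xi L$ on $\cH$ is at most $1/2$. The operators $D_n=\Xi L^n$ satisfy
\[
D_{n+1}=(\Xi L)D_n+RL^n .
\]
The last term is compact on $\cH$, because $\cH$ embeds compactly in $L^2$. By induction, $D_n$ is bounded on $\cH$ and $\|D_n\|_e\le\theta^n$ for $n\ge1$. Ehrling's lemma also gives $\|D_{n+1}\|\le\frac34\|D_n\|+C\Gamma^n$, so $\|D_n\|=O(\Gamma^n)$. As $\gamma\Gamma<1$, the series
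\[
T\bff=\Big(\sum_{j\ge0}\gamma^j\,\Xi L^{j+1}f_j,\,0,\,0,\dots\Big)
\]
converges in operator norm, and $\|T\|_e\le\sum_j\theta^{j+1}\le2\theta$. In the same way, define $T'$ by $T'^*\bfg=(\sum_i\gamma^i\,\Xi'U^{i+1}g_i,0,0,\dots)$. Finally, \eqref{eq:unity} gives
\[
\langle\bfg,AY\bff\rangle=\sum_{i,j}\gamma^{i+j}(U^{i+1}g_i,L^{j+1}f_j)=\langle\bfg,YT\bff\rangle+\langle T'^*\bfg,Y\bff\rangle.\qedhere
\]
\end{proof}

We now prove the upper bound of Theorem~\ref{th:1}. Put $b=2\Gamma$. If $\Theta^s\le b$, the bound $\rho_s\le1/\gamma$ suffices. Otherwise, let $p\ge1$ be the largest integer with $b^p<\Theta^s$.

For $0<l<p$, apply Lemma~\ref{lem:split}(a) with $\alpha^s=b^l$ and $\beta^s=b^{p-l}$, and call the result $(T_l,T_l')$. Put $(T_0,T_0')=(A^*,0)$ and $(T_p,T_p')=(0,A)$. For $0\le l\le p$ we then have
\[
AY=YT_l+T_l'Y,\qquad\|T_l\|_e\le2\gamma^{-1}b^{-l},\qquad\|T_l'\|_e\le2\gamma^{-1}b^{\,l-p}.
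\]
Hence $AY=\sum_{l=0}^{p-1}Z_l$, where $Z_l=Y(T_l-T_{l+1})=(T_{l+1}'-T_l')Y$. By Lemma~\ref{lem:heinz} and $b^{p+1}\ge\Theta^s$,
\[
\rho_s\le\sum_{l=0}^{p-1}\|[Z_l]\|_e\le4\gamma^{-1}p\,b^{(1-p)/2}\le4\gamma^{-1}b\,p\,\Theta^{-s/2}.
\]
Since $p\le s\log\Theta/\log b$, this is the required bound. \qed

\subsection{Lower Bound on the Error}

We test $B^n$ on functions of high frequency. Without hyperbolicity, their evolution cannot be followed for long times. We avoid this by counting dimensions: the long-time terms are made small by imposing comparatively few linear conditions.

In this subsection, $\omega(t)=t^s$, or more generally $\omega$ is a monic polynomial of degree $s>d/2$ with nonnegative coefficients. Then $K$ is a PDO with symbol $|\xi|^{-2s}$, and $K\le(1-\Delta)^{-s}$. For $i\in\mathbb Z$, put
\[
\cP_i=\gamma^{2i}U^iKL^i,\qquad\cQ_i=\gamma^{-2i}L^{-i}KU^{-i}.
\]
By (F1), these are positive, injective, elliptic PDOs of order $-2s$, with symbols
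\[
p_i=\gamma^{2i}J_i^{-1}|\xi_i|^{-2s},\qquad q_i=\gamma^{-2i}J_i\,|\xi_i|^{-2s}.
\]
An interval as a subscript denotes the sum over the integers it contains. Finite sums of the $\cP_i$, or of the $\cQ_i$, are invertible on $C^\infty(\cM)$, and their inverses are PDOs of order $2s$.

\begin{proposition}\label{prop:lower}
Let $\xi\ne0$ and $n\ge1$. With the symbols evaluated at $\xi$, and with $1/\infty=0$, put
\[
w_+=1+\frac{p_{[0,n)}}{p_{[n,\infty)}},\qquad w_-=1+\frac{q_{[0,n)}}{q_{(-\infty,0)}} .
\]
Then $\|B^n\|_e\ge\frac13\gamma^{-n}(w_+w_-)^{-1/4}$.
\end{proposition}

\begin{proof}
\emph{Test vectors.} Let $N\ge n$, and let $u$ be a smooth unit vector of $L^2$. Define finitely supported sequences $\bff,\bfg$, which depend linearly on $u$, by
\[
f_j=\gamma^{j+2}KU^{j+1}\cQ_{[-N,0)}^{-1}u\quad(0\le j<N),\qquad
g_i=\gamma^{i+2n}KL^{i+n}\cP_{[n,N]}^{-1}u\quad(0\le i\le N-n).
\]
Then $\sum_j\gamma^jL^{j+1}f_j=u=\sum_i\gamma^iU^{i+n}g_i$. It follows that $\langle\bfg,A^nY\bff\rangle=1$, that $(Y\bff)_i=\gamma^iKL^iu$, and that $(Y^*\bfg)_j=\gamma^jKU^{j+1-n}u$. Therefore
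\begin{align*}
\|\bfg\|^2&=\gamma^{2n}(u,\cP_{[n,N]}^{-1}u),&\|Y\bff\|^2&=\sum_{i\ge0}(u,\cP_iu),\\
\|\bff\|^2&=\gamma^{2}(u,\cQ_{[-N,0)}^{-1}u),&\|Y^*\bfg\|^2&=\gamma^{2n-2}\sum_{i<n}(u,\cQ_iu).
\end{align*}
By Cauchy--Schwarz, $\|\Psi^*\bff\|^2\le\|\bff\|\,\|Y\bff\|$ and $\|\Phi^*\bfg\|^2\le\|\bfg\|\,\|Y^*\bfg\|$. If $\bff$ is orthogonal to $\psi_1,\dots,\psi_l$, then \eqref{eq:real} gives
\begin{equation}\label{eq:test}
1\le\|B^nE_l\|^4\,\gamma^{4n}\Big[(u,\cP_{[n,N]}^{-1}u)\sum_{i\ge0}(u,\cP_iu)\Big]\Big[(u,\cQ_{[-N,0)}^{-1}u)\sum_{i<n}(u,\cQ_iu)\Big].
\end{equation}
For each $l$ we will find such a $u$ for which the brackets are at most $9w_+$ and $9w_-$. This suffices, since $\|B^nE_l\|\to\|B^n\|_e$. Below, $c$ and $C$ denote positive constants that do not depend on $N$ or $h$.

\emph{Short times.} As $N$ grows, the ratios $p_{[0,N]}/p_{[n,N]}$ and $q_{[-N,n)}/q_{[-N,0)}$ decrease pointwise. At $\xi$ they tend to $w_+$ and $w_-$. Hence $\xi$ has an open neighbourhood $\Omega$, relatively compact in $T^*\cM\setminus0$, on which they are at most $2w_+$ and $2w_-$ for all large $N$.

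On $\Omega$, the functions $p_{[n,N]}$ and $q_{[-N,0)}$ take values in $[c,C^N]$. So $\Omega$ is covered by $O(N^2)$ open sets of the form
\[
\Omega\cap\{a<p_{[n,N]}<4a,\ \ a'<q_{[-N,0)}<4a'\},\qquad a,a'\ge c/4 .
\]
Choose the one of largest volume, and apply (F4) to it. For small $h$ we obtain spaces $W_h$ of dimension at least $cN^{-2}h^{-d}$, whose unit vectors satisfy
\begin{equation}\label{eq:short}
\begin{aligned}
(u,\cP_{[n,N]}^{-1}u)&\le(1+o(1))\,h^{-2s}/a,&\qquad(u,\cP_{[0,N]}u)&\le(8+o(1))\,w_+a\,h^{2s},\\
(u,\cQ_{[-N,0)}^{-1}u)&\le(1+o(1))\,h^{-2s}/a',&(u,\cQ_{[-N,n)}u)&\le(8+o(1))\,w_-a'h^{2s},
\end{aligned}
\end{equation}
as $h\to0$ with $N$ fixed.

\emph{Long times.} Put $\zeta=\gamma\Gamma<1$. For each $i>N$, require $L^iu$ and $U^iu$ to be orthogonal to all eigenfunctions of $(1-\Delta)^{1/2}$ with eigenvalue at most $\zeta^{i/(2s)}h^{-1}$. By (F3), these are at most $C\zeta^{Nd/(2s)}h^{-d}$ linear conditions in total. They imply
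\[
(u,\cP_iu)\le\gamma^{2i}\zeta^{-i}h^{2s}\|L^iu\|_{L^2}^2\le\zeta^ih^{2s},
\]
and the same bound for $(u,\cQ_{-i}u)$. Thus
\begin{equation}\label{eq:long}
\sum_{i>N}(u,\cP_iu)+\sum_{i<-N}(u,\cQ_iu)\le C\zeta^Nh^{2s}.
\end{equation}

\emph{Choice of $u$.} Fix $N$ so large that the long-time conditions number at most half of the lower bound $cN^{-2}h^{-d}$ for $\dim W_h$, and that $C\zeta^N\le\frac12\min(a,a')$ in \eqref{eq:long}. For small $h$, some unit vector $u\in W_h$ satisfies these conditions together with the $l$ conditions on $\bff$. By \eqref{eq:short} and \eqref{eq:long}, the brackets in \eqref{eq:test} are at most $9w_+$ and $9w_-$ once $h$ is small enough.
\end{proof}

Take $n=1$ and a unit covector $\xi$ at which the minimum \eqref{eq:Theta} is attained. We have $w_+\le1+p_0/p_1$ and $w_-\le1+q_0/q_{-1}$. Hence $w_\pm\le2\gamma^{-2}\bar J\max(1,|\xi_{\pm1}|)^{2s}$, and
\begin{equation}\label{eq:lower}
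\|B\|_e\ge(18\bar J)^{-1/2}\,\Theta^{-s/2}.
\end{equation}
This is the lower bound of Theorem~\ref{th:1}. \qed

\subsection{Convergence in Norm}

Let $\Theta>1$, and take $T,T'$ from Lemma~\ref{lem:split}(b) with $\alpha=\beta=\Theta^{1/3}$. Then $AY$ is the sum of
\[
YT=(A-T')Y\qquad\text{and}\qquad Y(A^*-T)=T'Y .
\]
Since $T$ and $T'$ are compact, Lemma~\ref{lem:heinz} gives $\rho=0$.

Conversely, let $\Theta=1$, and let any $\varepsilon_l>0$ be given. We construct a smooth kernel with $c_l\le\varepsilon_l$ for which $B$ is not compact. Identify $L^2$ with $\cH$ through the unitary map $D=\omega(1-\Delta)^{-1/2}$. Then $C_n$ becomes $DL^nD$. Since $\gamma\Gamma<1$, the operator $Y$ depends continuously on $D$, in the operator norm of $L^2$.

Put $c_*=(18\bar J)^{-1/2}$. Say that $D$ has property $(l)$ if, for some SVD, some corner $B_k$ has $l$ singular values larger than $c_*/2$. Since $B_k\to B$ strongly, this is equivalent to $\|Ba\|>c_*\|a\|/2$ for all nonzero $a$ in some subspace of dimension $l$. So it does not depend on the SVD. By Lemma~\ref{lem:cont}, it persists under small changes of $D$.

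Suppose that $c_d,\dots,c_l$ have been chosen, and let $D_l$ correspond to $\omega_l(t)=\sum_{i=d}^lc_it^i$. Multiplying $\omega$ by a constant does not change $B$. So \eqref{eq:lower} gives $\|B\|_e\ge c_*$, and $D_l$ has property $(l)$. Let $\delta_l>0$ be such that the property holds within distance $\delta_l$ of $D_l$. As $c_{l+1}\to0$, the function $\omega_{l+1}^{-1/2}$ tends to $\omega_l^{-1/2}$ uniformly on $[1,\infty)$. We can therefore choose $0<c_{l+1}\le\min(\varepsilon_{l+1},1/l!)$ with
\[
\|D_{l+1}-D_l\|<2^{-l}\min_{i\le l}\delta_i .
\]
Start from $c_d=\varepsilon_d$. The resulting smooth kernel has property $(l)$ for every $l$, so its operator $B$ is not compact. This completes the proof of Theorem~\ref{th:1}. \qed

\section{Proof of Theorem~\ref{th:2}}\label{sec:p2}

Let $E_x^\pm$ be the space of vectors $v\in T_x\cM$ such that $|DF^n(x)v|\to0$ as $n\to\pm\infty$. We use the following criterion of Ma\~n\'e:
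\begin{quote}
\emph{$F$ is structurally stable if and only if $E_x^++E_x^-=T_x\cM$ for every $x\in\cM$.}
\end{quote}
This condition is equivalent to Axiom A with strong transversality by \cite{Mane77}, and hence to structural stability by \cite{Mane88,Robbin}. See also \cite{PT}. The next lemma is its dual form. The lemma and its arguments are classical in this theory, and we include them for completeness.

\begin{lemma}\label{lem:dyn}
The following are equivalent: (a) $F$ is structurally stable; (b) no nonzero covector has a bounded orbit; (c) $\Theta(F^\tau)>1$ for all large $\tau$; (d) $\Theta(F^\tau)>1$ for some $\tau\ge1$.
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). If $\xi\ne0$, then $\xi(v)\ne0$ for some $v$ in $E_x^+$ or in $E_x^-$. Since $\xi_n(DF^n(x)v)=\xi(v)$, the orbit of $\xi$ is unbounded.

(b)$\Rightarrow$(c). By compactness, there is $N$ such that $\max_{|n|\le N}|\xi_n|\ge2|\xi|$ for all $\xi$. Given $\xi\ne0$, put $n_0=0$, and let $n_{l+1}$ maximize $|\xi_n|$ over $|n-n_l|\le N$. The norm at least doubles at each step, so $|n_{l+2}-n_l|>N$. As the steps have length at most $N$, the sequence $(n_l)$ is monotone. Hence $\max(|\xi_\tau|,|\xi_{-\tau}|)\ge c\,2^{\tau/N}|\xi|$ for all $\tau\ge1$, with $c>0$ independent of $\xi$.

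(c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(a). The spaces $E_x^\pm$ are the same for $F$ and $F^\tau$, so we may take $\tau=1$. With $\Lambda=\Theta^{1/2}>1$, every covector satisfies $\max(|\xi_1|,|\xi_{-1}|)\ge\Lambda|\xi|$. By induction, if $|\xi_n|<\Lambda|\xi_{n+1}|$ for some $n$, then $|\xi_{i+1}|\ge\Lambda|\xi_i|$ for all $i>n$.

Let $S^\pm\subset T_x^*\cM$ be the space of covectors that stay bounded as $n\to\pm\infty$. On $S^+$ we must have $|\xi_{n+1}|\le|\xi_n|/\Lambda$ for all $n\in\mathbb Z$. In particular, $S^+\cap S^-=\{0\}$. Let $S'$ be a complement of $S^+$. By compactness of its unit sphere, there is $n_0$ such that $|\xi_{n+1}|\ge\Lambda|\xi_n|$ for $\xi\in S'$ and $n\ge n_0$.

For $n\ge n_0$, the images of $S^+$ and $S'$ at time $n$ thus lie in two fixed closed cones that meet only in the zero section. So the angle between them is bounded below. Consequently, if $|\xi_n|\le1$, the component of $\xi$ in $S'$ is $O(\Lambda^{-n})$. For $v$ in the annihilator of $S^+$, this gives
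\[
|DF^n(x)v|=\max\{\xi(v):|\xi_n|\le1\}\to0 .
\]
So $E_x^+$ contains the annihilator of $S^+$. Likewise, $E_x^-$ contains that of $S^-$. The two annihilators span $T_x\cM$.
\end{proof}

Lemma~\ref{lem:dyn} and Theorem~\ref{th:1} show that (i), (ii) and (iii) are equivalent, and that they imply (iv).

Now suppose that $F$ is not structurally stable, and let $\xi\ne0$ have a bounded orbit. We apply Proposition~\ref{prop:lower}, using the relation $q_i=\gamma^{-4i}J_i^2p_i$. Constants may depend on $s$, but not on $n$. There are three cases.
\begin{itemize}
\item If $p_{[0,\infty)}=q_{(-\infty,0)}=\infty$, then $w_+=w_-=1$.
\item If $p_{[0,\infty)}<\infty$, then $w_+\le C/p_n\le C\gamma^{-2n}\bar J^n$, since $|\xi_n|$ is bounded. Also $q_i\le C\gamma^{-4i}\bar J^{2i}$ for $i\ge0$, so $w_-\le C\gamma^{-4n}\bar J^{2n}$.
\item If $q_{(-\infty,0)}<\infty$, apply the proposition at $\xi_{-n}$ instead. Up to factors independent of $i$, this shifts the indices of $p_i$ and $q_i$ by $n$. So
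\[
w_-=1+\frac{q_{[-n,0)}}{q_{(-\infty,-n)}}\le\frac C{q_{-n-1}}\le C\gamma^{-2n}\bar J^n,\qquad
w_+=1+\frac{p_{[-n,0)}}{p_{[0,\infty)}}\le C\gamma^{-4n}\bar J^{2n}.
\]
\end{itemize}
In every case $w_+w_-\le C\gamma^{-6n}\bar J^{3n}$. Hence $\|B^n\|_e\ge c\,(\gamma^{1/2}\bar J^{-3/4})^n$, which is the last assertion of the theorem. The orbit of $\xi$ is also bounded under each $F^\tau$, so the same argument shows that (iv) fails. \qed

\section{Proof of Theorem~\ref{th:3}}\label{sec:p3}

\subsection{Identification of the Resonances}

In $\{|z|>\rho\}$, the spectrum of $B$ consists of isolated eigenvalues of finite multiplicity. The function $\cG(z)=\Phi(z-B)^{-1}\Psi^*$ is meromorphic there. Its residue at an eigenvalue $\lambda$ is $\Phi\Pi\Psi^*$, where $\Pi$ is the spectral projection. Since $\Phi$ is injective and $\Psi^*$ has dense range, the rank of this residue is the algebraic multiplicity of $\lambda$.

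By \eqref{eq:real}, $\cG(z)=(z-A)^{-1}Y$ for $|z|>1/\gamma$. For finitely supported $\bff,\bfg$ with smooth entries, this reads
\begin{equation}\label{eq:GG}
\langle\bfg,\cG(z)\bff\rangle=G\Big(z;\ \sum_j\gamma^jL^jf_j,\ \sum_i\gamma^iU^ig_i\Big).
\end{equation}
First use Mat\'ern kernels and sequences supported at $0$. Since $\rho_s\to0$, we obtain (a). We also see that each residue form is continuous on some $H^s$, and is nonzero at a pole.

Now take any kernel. Finite sums of Laplace eigenfunctions are dense in $\cH$ and in every $H^s$. By \eqref{eq:GG}, the rank of a residue of $\cG$ is at most that of $G$. Sequences supported at $0$ give the reverse inequality. So the eigenvalues of $B$ in $\{|z|>\rho\}$ are the resonances, with the same multiplicities.

\subsection{Convergence of the Eigenvalues}

It is enough to prove (b) along a subsequence of any given subsequence, with an exponent $\delta$ that does not depend on it. So we may assume the conclusion of Lemma~\ref{lem:cont}. We may also assume $r<1/\gamma$. Write $k=k_\nu$, $\eta=\eta_\nu$ and $\epsilon=\|Y_\nu-Y\|=o(\eta)$. Note that $k\to\infty$, because $\sigma^\nu_{k+1}\to0$.

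Let $B^\nu$ be the $k\times k$ matrix \eqref{eq:B} for $Y_\nu$, extended by zeros. It has the same nonzero eigenvalues as $M_\nu$. Its norm is at most $1/\gamma$, and it converges to $B$ entrywise. By \eqref{eq:B},
\[
\sum_{i>l}|B^\nu_{ij}|^2\le\gamma^{-2}\frac{\sigma^\nu_{l+1}}{\sigma^\nu_j},\qquad\sum_{j>l}|B^\nu_{ij}|^2\le\gamma^{-2}\frac{\sigma^\nu_{l+1}}{\sigma^\nu_i}.
\]
Hence each row and each column converges in $\ell^2$. In particular, $B^\nu$ and its adjoint converge strongly.

We claim that, for each $l$,
\begin{equation}\label{eq:tail}
\limsup_\nu\|E_lB^\nu E_l\|\le\|E_lBE_l\| .
\end{equation}
Let $a,b$ be unit vectors supported on $(l,k]$. Put $\bff=\sum_ja_j(\sigma_j^\nu)^{-1/2}\psi_j^\nu$ and $\bfg=\sum_ib_i(\sigma_i^\nu)^{-1/2}\varphi_i^\nu$. Both have norm at most $\eta^{-1/2}$, so
\[
\langle b,B^\nu a\rangle=\langle\bfg,AY_\nu\bff\rangle=\langle\Phi^*\bfg,B\Psi^*\bff\rangle+O(\epsilon/\eta).
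\]
For every $t>0$ we have $Y^*Y\le(1+t)Y_\nu^*Y_\nu+(1+1/t)\epsilon^2I$. The square root is operator monotone and $\langle\bff,|Y_\nu|\bff\rangle=1$. Therefore
\[
\|\Psi^*\bff\|^2=\langle\bff,|Y|\bff\rangle\le(1+t)^{1/2}+(1+1/t)^{1/2}\epsilon/\eta ,
\]
and so $\|\Psi^*\bff\|\le1+o(1)$. For $i\le l$ we have $\langle\varphi_i^\nu,Y_\nu\bff\rangle=0$, and $\|Y_\nu\bff\|$ is bounded. Thus
\[
\sigma_i^{1/2}(\Psi^*\bff)_i=\langle\varphi_i,Y\bff\rangle=\langle\varphi_i-\varphi_i^\nu,Y_\nu\bff\rangle+O(\epsilon\eta^{-1/2})=o(1).
\]
The same estimates hold for $\Phi^*\bfg$, and all are uniform in $a,b$. This proves \eqref{eq:tail}.

Fix $r'\in(\rho,r)$ and $l$ with $\|E_lBE_l\|<r'$. Write $B^\nu=R_\nu+S_\nu$ with $R_\nu=E_lB^\nu E_l$, and similarly $B=R+S$. For large $\nu$ we have $\|R_\nu\|\le r'$. The operators $R_\nu$ and $R_\nu^*$ converge strongly. The operators $S_\nu$ have rank at most $2l$ and converge in norm. For $|z|>r'$,
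\[
z-B^\nu=(z-R_\nu)\big(I-(z-R_\nu)^{-1}S_\nu\big).
\]
By the Neumann series, $(z-R_\nu)^{-1}S_\nu\to(z-R)^{-1}S$ in norm, locally uniformly in $z$. The ranks are bounded, so the determinants $\det(I-(z-R_\nu)^{-1}S_\nu)$ converge locally uniformly too. Their zeros are the eigenvalues of $B^\nu$, with algebraic multiplicity \cite[\S IV.6]{Kato}, and the same holds for the limit and $B$. Hurwitz's theorem now gives the matching in (b), with errors that tend to $0$.

\subsection{Rate of Convergence}

The last factorization shows that $(z-B^\nu)^{-1}$ is uniformly bounded and converges strongly on compact subsets of $\{|z|>r'\}$ that avoid the resonances. Let $\mathcal C$ be a small circle around a resonance $\lambda$ with $|\lambda|>r$. The spectral projection of $B^\nu$ for the inside of $\mathcal C$ is
\[
\Pi_\nu=\frac1{2\pi i}\oint_{\mathcal C}(z-B^\nu)^{-1}S_\nu(z-R_\nu)^{-1}dz .
\]
It converges in norm to $\Pi$, because $S_\nu\to S$ in norm, $S$ has finite rank, and the left factor and the adjoint of the right factor converge strongly.

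Define $\Phi_\nu,\Psi_\nu$ as $\Phi,\Psi$, using the first $k$ triples of $Y_\nu$. They converge in norm to $\Phi,\Psi$. Put $\cG_\nu(z)=\Phi_\nu(z-B^\nu)^{-1}\Psi_\nu^*$, and let $P$ be the projection onto $\varphi_1^\nu,\dots,\varphi_k^\nu$. For $|z|=2/\gamma$ we have $\cG_\nu(z)=(z-PA)^{-1}PY_\nu$. Using $AY_\nu=Y_\nu A^*$, we find
\[
\cG_\nu(z)-(z-A)^{-1}Y_\nu=-z(z-PA)^{-1}(I-P)Y_\nu(z-A^*)^{-1}.
\]
Since $\|(I-P)Y_\nu\|\le\eta$, it follows that $\|\cG_\nu-\cG\|=O(\eta)$ on this circle.

Remove from the annulus $r<|z|<2/\gamma$ a closed disc around each resonance, smaller than its circle $\mathcal C$. On the remaining domain, $\cG_\nu-\cG$ is holomorphic and uniformly bounded. The two-constants theorem \cite{Ransford} gives $\|\cG_\nu-\cG\|=O(\eta^{\delta_0})$ on the circles $\mathcal C$. The exponent $\delta_0>0$ depends only on the domain and on these circles.

Let $m$ be the multiplicity of $\lambda$. Since $(B-\lambda)^m\Pi=0$,
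\begin{equation}\label{eq:rate}
\Phi_\nu(B^\nu-\lambda)^m\Pi_\nu\Psi_\nu^*=\frac1{2\pi i}\oint_{\mathcal C}(z-\lambda)^m(\cG_\nu-\cG)(z)\,dz=O(\eta^{\delta_0}).
\end{equation}
By norm convergence, for large $\nu$ the operator $\Phi_\nu$ is uniformly bounded below on the range of $\Pi_\nu$. For the same reason, $\Pi_\nu\Psi_\nu^*$ maps onto this range with a uniformly bounded right inverse. Let $\lambda'$ be an eigenvalue of $B^\nu$ inside $\mathcal C$, and apply \eqref{eq:rate} to a bounded preimage of a unit eigenvector. This gives $|\lambda'-\lambda|^m=O(\eta^{\delta_0})$. There are finitely many resonances in $\{|z|>r\}$, so (b) follows. \qed

\section{Conclusion}

We have followed the closed-form solution of low-rank DMD to the limit of infinite rank, for time-delayed kernel data from an arbitrary smooth diffeomorphism. For Mat\'ern kernels, the asymptotic error is determined, up to a factor $O(s)$, by the action of the map on covectors over one step forward and one step backward. For suitable smooth kernels and sampling periods, it vanishes exactly when the system is structurally stable, and the DMD spectrum then converges to the resonances. The usual sub-optimal truncation does not share this property. Flows and non-invertible maps are not covered by our arguments.

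\end{document}
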